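# FLAGS OF FACES DETERMINE THE WORST-CASE MIXING EXPONENT OF FIXED-SUPPORT SINKHORN LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent face-lattice theorem decides whether the balanced derivative kernel of a fixed-support Sinkhorn layer mixes in one step, uniformly over all scores. It gives no rate, and its answer is negative for every doubly stochastic layer with at least two columns. We determine the rate. Fix positive marginals and a strictly feasible support on which one-step mixing is possible. Over scores of range at most $L$, the worst Dobrushin coefficient is $1-\Theta(e^{-\kappa L})$, with explicit constants depending on the support and marginals. The exponent is a piecewise-linear maximum over flags of faces of the transportation polytope. It vanishes exactly under the face condition, and otherwise lies between $1$ and the length of the longest support cycle. A second flag exponent $\kappa_*$ governs the actual unrolled cycles. On a connected support with at least two rows and columns, the worst-case tail length that contracts quotient cotangents by $\epsilon\le 1/2$ is $\Theta(L+e^{\kappa_*L}\log(1/\epsilon))$, for zero initialization and $L$ above an explicit threshold. For uniform $n\times n$ marginals, $\kappa_*$ is $1$ for the dense support, at most $2$ for every non-circular sliding window, and $\Theta(\log n)$ for a family of Ramanujan supports.

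## 1 INTRODUCTION

The derivative of a Sinkhorn cycle with respect to its column potential is a Markov kernel. Its Dobrushin coefficient $\tau$ controls how quickly zero-mass cotangents decay in the backward pass. The support and marginals are fixed by the designer, while the scores are learned. A useful guarantee must therefore cover a whole class of scores.

Anonymous (2026, Theorem 1) treats the class of all finite scores; see also Forde (2026, Theorem 2). The balanced coefficient is bounded away from one exactly when every face of the transportation polytope satisfies a two-hop overlap condition. The proof uses compactness in one direction and a limit in the other, so neither alternative has a rate. Moreover, every doubly stochastic layer has a permutation vertex, which fails the condition. The criterion thus gives the same verdict on dense attention, sliding windows, and expanders.

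**Contribution and scope.** We replace single faces by nested chains of faces. These chains determine the worst case at every score range, up to factors independent of the range. Strict feasibility is assumed throughout.

- Theorem 1 gives the exact exponent of the balanced one-step coefficient and its sharp range. The face-lattice theorem follows by letting $L\to\infty$. Theorem 4 extends the rate to schedules.
- For connected supports with at least two rows and columns, Theorems 2 and 3 give the exact orders of the worst spectral gap and of the tail length of the unrolled iteration. Corollary 1 carries the face criterion over to unbalanced cycles.
- For uniform square marginals, Section 6 separates the standard supports. Bounded scores can destroy the spectral gap of a high-girth expander.

As in the earlier work, the results concern the quotient-transport part of a gradient on a fixed support.

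**Positioning.** On a complete support, Birkhoff's theorem gives $\tau\le\tanh^2(L/2)\le 1-e^{-L}$ (Birkhoff, 1957; Franklin & Lorenz, 1989). That argument requires a positive matrix. For general supports, the asymptotic Sinkhorn rate is the second eigenvalue of the balanced kernel (Knight, 2008; Qu et al., 2025), and He (2026) studies global convergence under a gap hypothesis on the scaled matrix. We ask how small the gap can be. Wang (2026a, Lemma 3.8) bounds all plan entries below by $\exp(-2L/\Delta-O(1))$, where $\Delta$ is the least nonzero difference between subset sums of the two marginals. For uniform $n\times n$ marginals this bounds the gap exponent by $2n$. We identify the exponent itself and show that it is at most $\min(m,n)/2$ for all marginals. Wang (2026b) describes the initial phase of order $L$ in the forward iteration.

Our fan of flags is, up to sign and normalization, the positive Bergman fan of Ardila et al. (2006). Logarithmic limits along a fixed score direction are classical (Cominetti & San Martín, 1994) and are related to max-balancing (Schneider & Schneider, 1991). The estimates below are uniform over score directions, which is what a worst-case rate requires.

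## 2 Score Range and Flags of Faces

Let $\Omega\subseteq[m]\times[n]$ with $n\ge2$, viewed as a bipartite graph whose *nodes* are the rows and columns. Let $a,b$ be positive marginals of total mass one; rescaling the mass changes no kernel. Let $\mathcal P$ be the polytope of nonnegative plans on $\Omega$ with these marginals. We assume that $\mathcal P$ contains a *positive* plan, meaning one that is positive on all of $\Omega$.

For $S\in\mathbb R^\Omega$, Sinkhorn scaling converges to the unique plan $P_S\in\mathcal P$ of the form $\exp(S_{ij}+u_i+v_j)$ (Idel, 2016). The balanced kernel and the Dobrushin coefficient are

$$M(P)_{\alpha\gamma}=\sum_i\frac{P_{i\alpha}P_{i\gamma}}{b_\alpha a_i},\qquad \tau(A)=1-\min_{\alpha,\beta}\sum_\gamma\min\{A_{\alpha\gamma},A_{\beta\gamma}\}.\tag{1}$$

Write $\operatorname{osc}x=\max x-\min x$. On stochastic matrices, $\tau$ is submultiplicative and satisfies $\operatorname{osc}(Ax)\le\tau(A)\operatorname{osc}x$. It is $1$-Lipschitz in the maximum row-sum norm $\|\cdot\|_\infty$.

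Let $E=|\Omega|$, let $\mu$ be the least positive entry of any vertex of $\mathcal P$, and put

$$H=E/\mu.$$

Then $\mu\le a_i$, $\mu\le b_j$, $\mu\le 1/2$, and $mn\le H$. If the marginals are multiples of $1/q$, so are the vertices, and $H\le Eq$. Let $\ell$ be the length of the longest cycle of $\Omega$, with $\ell=0$ for a forest.

**Range modulo gauge.** For $x\in\mathbb R^\Omega$ define the seminorm

$$\|x\|=\inf_{u,v}\ \operatorname{osc}\,(x_{ij}+u_i+v_j)_{(i,j)\in\Omega}.$$

For a cycle $C$, let $x(C)$ be the alternating sum of $x$ along $C$, defined up to sign.

**Lemma 1** (Cycle formula)**.** *The infimum is attained, and $\|x\|=\max_C 2|x(C)|/|C|$, with value zero on a forest. The plans $P_S$ with $\operatorname{osc}S\le L$ are exactly the positive plans with $\|\log P\|\le L$.*

*Proof.* The inequalities $0\le x_{ij}+u_i+v_j\le L$ are difference constraints in $(u,-v)$. Their digraph has arcs $i\to j$ of length $x_{ij}$ and $j\to i$ of length $L-x_{ij}$. They are solvable exactly when no directed cycle has negative length. Two-arc cycles have length $L$, and the two orientations of $C$ have lengths $L|C|/2\pm x(C)$. This proves the formula and attainment. Finally, a positive plan $P$ equals $P_S$ exactly when $\|\log P-S\|=0$. □

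We call these plans *$L$-admissible*.

**The flag fan.** For a nonempty face $F$, let $\Omega_F$ be the union of the supports of its plans. These sets are exactly the supports of feasible plans. Define

$$\mathcal B=\{r\in\mathbb R_{\ge0}^\Omega:\ \{f:r_f\le t\}\text{ is the support of a feasible plan for every }t\ge0\}.$$

Equivalently, $r=\sum_k c_k\mathbf 1_{\Omega\setminus\Omega_{F_k}}$ for some $c_k\ge0$ and some flag $F_1\subset F_2\subset\cdots$ of nonempty faces. Thus $\mathcal B$ is a finite union of rational polyhedral cones. A cycle is *$r$-alternating* if $r$ vanishes on every second edge. By Lemma 1, such a cycle satisfies

$$\sum_{f\in C}r_f\le\tfrac12|C|\,\|r\|.\tag{2}$$

**Lemma 2** (Alternating cycles)**.** *For $r\in\mathcal B$, each edge with $r_f>0$ lies on an $r$-alternating cycle. Hence $\max_f r_f\le\ell\|r\|/2$, and $\mathcal B_1=\{r\in\mathcal B:\|r\|\le1\}$ is compact. Any two positive plans satisfy*

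$$\max_f|\log P_f-\log Q_f|\le\tfrac\ell2\,\|\log P-\log Q\|.\tag{3}$$

*Proof.* For $P,Q\in\mathcal P$, orient an edge from row to column if $P_f>Q_f$, and in reverse if $P_f<Q_f$. Then $|P-Q|$ is a circulation, so each oriented edge lies on a directed cycle.

For the first claim, take $P$ positive and $Q$ with support $\{r=0\}$. Every edge with $r_f>0$ is oriented, and all column-to-row edges have $r_f=0$. For (3), note that $\log P-\log Q$ alternates in sign along a directed cycle, and apply Lemma 1. □

Call a positive plan $P$ and a vector $r\in\mathcal B$ *matched* if, for some $\theta\in[1/E,1]$,

$$\mu\theta e^{-r_f}\le P_f\le E\theta e^{-r_f}\qquad(f\in\Omega).$$

A matched pair satisfies

$$H^{-1}e^{-r_f}\le P_f\le Ee^{-r_f},\qquad \|\log P+r\|\le\log H.\tag{4}$$

**Lemma 3** (Rounding in both directions)**.** *Every positive plan is matched with some $r\in\mathcal B$, and every $r\in\mathcal B$ is matched with some positive plan.*

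*Proof.* Since $\dim\mathcal P<E$, Carathéodory's theorem writes a positive plan as $P=\sum_k w_kV^k$, with at most $E$ vertices and positive weights. Put

$$\theta=\max_k w_k,\qquad w(f)=\max\{w_k:V^k_f>0\},\qquad r_f=\log(\theta/w(f)).$$

The set $\{r\le t\}$ is the support of the average of the vertices with $w_k\ge\theta e^{-t}$, so $r\in\mathcal B$. Also $\mu w(f)\le P_f\le Ew(f)$, as required.

Conversely, let $r\in\mathcal B$. For each edge $f$, decompose a plan with support $\{r\le r_f\}$ into vertices, and select one vertex $V^f$ that is positive at $f$. Put

$$\theta=\Big(\sum_f e^{-r_f}\Big)^{-1},\qquad P=\theta\sum_f e^{-r_f}V^f.$$

Since $\min r=0$, we have $\theta\in[1/E,1]$. The term indexed by $f$ gives the lower bound on $P_f$. A term indexed by $f'$ contributes to $P_f$ only if $r_{f'}\ge r_f$, which gives the upper bound. □

## 3 How Fast Scores Can Destroy One-Step Mixing

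An edge set is *overlapping* if, for any columns $\alpha,\beta$, some column $\gamma$ shares a row with each of them in that set. If $\Omega$ is not overlapping, then $\tau(M(P))=1$ for every plan. We exclude that case in this section.

With $\min\emptyset=\infty$, define

$$d_r(\alpha,\gamma)=\min_{i:\,(i,\alpha),(i,\gamma)\in\Omega}(r_{i\alpha}+r_{i\gamma}),\qquad \phi(r)=\max_{\alpha,\beta}\min_\gamma\max\{d_r(\alpha,\gamma),d_r(\beta,\gamma)\}.\tag{5}$$

The *flag exponent* and the worst-case mixing margin are

$$\kappa=\max_{r\in\mathcal B_1}\phi(r),\qquad \delta(L)=\min_{\operatorname{osc}S\le L}\big(1-\tau(M(P_S))\big).$$

**Theorem 1** (Flag characterization)**.** *Let $\Omega$ be strictly feasible and overlapping. For every $L\ge0$,*

$$H^{-2-\kappa}e^{-\kappa L}\le\delta(L)\le H^{3+\kappa}e^{-\kappa L}.\tag{6}$$

*The exponent $\kappa$ is rational. It is zero if every nonempty face has overlapping support, and otherwise $1\le\kappa\le\ell$. The value $1$ occurs, and $\kappa=\ell$ occurs for every even $\ell\ge6$.*

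*Proof.* Let $P$ and $r$ be matched. By (1), (4), and $\mu\le a_i,b_\alpha\le1$,

$$H^{-2}e^{-d_r(\alpha,\gamma)}\le M(P)_{\alpha\gamma}\le mH^2e^{-d_r(\alpha,\gamma)}.\tag{7}$$

The sum over $\gamma$ in (1) lies between its largest term and $n$ times that term. Since $mn\le H$,

$$H^{-2}e^{-\phi(r)}\le1-\tau(M(P))\le H^3e^{-\phi(r)}.\tag{8}$$

If $P$ is $L$-admissible, Lemma 3 supplies a matched $r$ with $\|r\|\le L+\log H$. By homogeneity, $\phi(r)\le\kappa(L+\log H)$. This proves the lower bound in (6).

The upper bound is trivial for $L<\log H$. Otherwise let $r^\circ\in\mathcal B_1$ attain $\kappa$, and choose $P$ matched with $(L-\log H)r^\circ$. By (4), $P$ is $L$-admissible. Now (8) gives the upper bound.

The set $\mathcal B_1$ is a finite union of rational polytopes, and $\phi$ is piecewise linear with rational pieces. Hence $\kappa$ is rational. We have $\phi(r)=0$ exactly when $\{r=0\}$ is overlapping, so $\kappa=0$ if all face supports are overlapping. If some $\Omega_F$ is not, then $r=\mathbf 1_{\Omega\setminus\Omega_F}$ lies in $\mathcal B_1$ and $\phi(r)$ is a positive integer. Thus $\kappa\ge1$. Lemma 2 gives $\phi(r)\le2\max_f r_f\le\ell$ on $\mathcal B_1$. Appendix B gives the extremal examples. □

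Both alternatives of the face-lattice theorem now have rates. In the good case, $\tau\le1-H^{-2}$ for all scores. In the bad case, the worst margin decays at least as fast as a constant times $e^{-L}$.

**Individual scores.** The same fan describes each score matrix, with an error independent of its size and direction.

**Proposition 1** (Flag of a score)**.** *For each $S$ there is a unique $r(S)\in\mathcal B$ with $\|S+r(S)\|=0$. It satisfies*

$$\max_f|\log(P_S)_f+r(S)_f|\le(1+\ell/2)\log H.$$

*If $\Omega$ is overlapping, then $\big|\log(1-\tau(M(P_S)))+\phi(r(S))\big|\le(5+\ell)\log H$.*

*Proof.* Let $r^t$ be matched with $P_{tS}$. Then $\|S+r^t/t\|\le(\log H)/t$. By compactness, $r^t/t$ has a limit point $r\in\mathcal B$ as $t\to\infty$, and $\|S+r\|=0$.

For any such $r$, a matched plan $Q$ has $\|\log P_S-\log Q\|\le\log H$. The entrywise estimate follows from (3) and (4). Applying it to $(tS,tr)$ gives $r=-\lim_t t^{-1}\log P_{tS}$, which proves uniqueness. For the last claim, substitute the entrywise estimate into (1), as in (7)–(8). □

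## 4 Spectral Gaps and Unrolled Tails

In this section $\Omega$ is connected and $m,n\ge2$, but $\Omega$ need not be overlapping. Then $H\ge6$ and $m+n\le H$. For a nonempty proper node set $X$, let $\partial X$ be the edges with exactly one end in $X$. Define

$$h(P)=\min_X\sum_{f\in\partial X}P_f,\qquad \psi(r)=\max_X\min_{f\in\partial X}r_f,\qquad \kappa_*=\max_{r\in\mathcal B_1}\psi(r).$$

Thus $\psi(r)$ is the least $t$ at which $\{r\le t\}$ is connected.

The kernel $M(P)$ is self-adjoint and positive semidefinite in $L^2(b)$. Let $\lambda(P)$ be its second eigenvalue. The standard bounds for reversible chains (Levin & Peres, 2017, Chapter 12) give

$$\lambda(P)^K\le\tau(M(P)^K)\le\mu^{-1/2}\lambda(P)^K.\tag{9}$$

Let $\delta_*(L)$ be the minimum of $1-\lambda(P)$ over $L$-admissible plans.

**Theorem 2** (Exponent of the spectral gap)**.** *Let $\Omega$ be connected and strictly feasible, with $m,n\ge2$. For every $L\ge0$,*

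$$H^{-2-\kappa_*}e^{-\kappa_*L}\le\delta_*(L)\le H^{2+\kappa_*}e^{-\kappa_*L}.$$

*The exponent is zero if every nonempty face has connected support. Otherwise*

$$1\le\kappa_*\le\ell/4\le\min(m,n)/2.$$

*The value $\ell/4$ occurs for every even $\ell\ge4$.*

*Proof.* We first prove the usual comparison with the minimum cut:

$$4h(P)/H\le1-\lambda(P)\le2h(P)/\mu.\tag{10}$$

The gap is the minimum of $\mathcal E(x)/\operatorname{Var}_b(x)$ over nonconstant $x$, where

$$\mathcal E(x)=\langle x,(I-M(P))x\rangle_b=\min_y\sum_{ij}P_{ij}(x_j-y_i)^2.$$

Sort the coordinates of $(x,y)$ and let $\Delta_k$ be the consecutive differences. Each $(x_j-y_i)^2$ is at least the sum of $\Delta_k^2$ over the level cuts crossed by $(i,j)$. Therefore

$$\mathcal E(x)\ge h(P)\sum_k\Delta_k^2\ge\frac{h(P)(\operatorname{osc}x)^2}{m+n}\ge\frac{4h(P)}H\operatorname{Var}_b(x).$$

The upper bound in (10) is trivial if $h(P)\ge\mu$. Otherwise both sides of a minimum cut contain a column, since a side consisting of rows has crossing mass at least $\mu$. The indicator of one side then has energy at most $h(P)$ and variance at least $\mu/2$.

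For a matched pair, (4) gives $H^{-1}e^{-\psi(r)}\le h(P)\le E^2e^{-\psi(r)}$. Hence

$$H^{-2}e^{-\psi(r)}\le1-\lambda(P)\le H^2e^{-\psi(r)}.$$

The two applications of Lemma 3 in Theorem 1 now give the bounds on $\delta_*$. They also show that every $L$-admissible plan has

$$\bar h:=\min\{h(P),\mu\}\ge H^{-1-\kappa_*}e^{-\kappa_*L}.\tag{11}$$

If all face supports are connected, $\psi$ vanishes on $\mathcal B$. If $\Omega_F$ is disconnected, then $\psi(\mathbf 1_{\Omega\setminus\Omega_F})=1$, so $\kappa_*\ge1$. Finally, let $r\in\mathcal B_1$ and let $X$ attain $\psi(r)>0$. An edge of $\partial X$ lies on an $r$-alternating cycle, which crosses the cut at least twice. By (2), $2\psi(r)\le\ell/2$. Sharpness is shown in Appendix B. □

**The actual cycles.** Start the iteration at $v=0$. Let $P_t^r$ and $P_t^c$ be the plans after the row and column normalizations of cycle $t\ge1$. The cycle map $\mathcal T$ on column potentials has the stochastic Jacobian

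$$M_t=\operatorname{diag}(b)^{-1}(P_t^c)^\top\operatorname{diag}(a)^{-1}P_t^r$$

(Anonymous, 2026, Proposition 1). Let $N(L,\epsilon)$ be the least $K$ such that

$$\tau(M_{t+K}\cdots M_{t+1})\le\epsilon\quad\text{for all }t\ge0\text{ and all }S\text{ with }\operatorname{osc}S\le L.$$

This is the tail length needed to contract every zero-mass cotangent by $\epsilon$ in total variation, after a base solve of any depth.

**Theorem 3** (Worst-case tail length)**.** *Under the hypotheses of Theorem 2, for $L\ge2\log H$ and $0<\epsilon\le1/2$,*

$$H^{-4-\kappa_*}\le\frac{N(L,\epsilon)}{L+e^{\kappa_*L}\log(1/\epsilon)}\le H^{6+\kappa_*}.$$

The upper bound uses the following lemma, proved in Appendix A.

**Lemma 4** (Approach to the balanced kernel)**.** *Let $\operatorname{osc}S\le L$, $P=P_S$, and $g_t=\|(P_t^r)^\top\mathbf 1-b\|_1$. Then $g_t$ is nonincreasing and $\|M_t-M(P)\|_\infty\le2Hg_t$. For $\eta>0$, the number of cycles with $g_t>\eta$ is at most*

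$$H^2(L+\log H)+14H(\eta\bar h)^{-1/2}.$$

*Proof of Theorem 3. Upper bound.* Fix $S$, and put $K_0=\lfloor H^2/\bar h\rfloor$ and $\eta=\bar h/(8H^3)$. By (9) and (10),

$$\tau(M(P)^{K_0})\le\sqrt H\,e^{-2H}\le1/4.$$

By Lemma 4, $g_t\le\eta$ after at most $H^2L+41H^{5/2}/\bar h$ cycles. By telescoping, every later block of $K_0$ kernels has product within $2H\eta K_0\le1/4$ of $M(P)^{K_0}$. Its coefficient is therefore at most $1/2$. A window of length

$$H^2L+\frac{41H^{5/2}}{\bar h}+\lceil\log_2(1/\epsilon)\rceil\frac{H^2}{\bar h}\ \le\ H^2L+\frac{H^5}{\bar h}\log(1/\epsilon),$$

rounded down, contains enough such blocks wherever it starts. Now apply (11).

*Exponential lower bound.* Write $N=N(L,\epsilon)$. Letting $t\to\infty$ and using (9) gives $\lambda(P)^N\le\epsilon$ for every $L$-admissible $P$.

Let $V$ be a vertex, let $U$ be matched with $r=0$, and put $P=(1-\mu/2)V+(\mu/2)U$. Its active entries lie in $[H^{-2},1]$, so it is $L$-admissible. The support of $V$ is a forest and misses some $(i,j)\in[m]\times[n]$. There $P_{ij}\le a_ib_j/2$. The number $\sqrt{\lambda(P)}$ is the spectral norm of the matrix with entries $(P_{ij}-a_ib_j)/\sqrt{a_ib_j}$. Thus $\lambda(P)\ge\mu^2/4\ge H^{-2}$, and

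$$N\ge\frac{\log(1/\epsilon)}{2\log H}.$$

Put $\zeta=H^{2+\kappa_*}e^{-\kappa_*L}$. Theorem 2 gives an admissible plan with $\lambda\ge1-\zeta$. If $\zeta\le1/2$, this yields $N\ge\log(1/\epsilon)/(2\zeta)$. If $\zeta>1/2$, we use the previous display. In both cases,

$$N\ge\frac{\log(1/\epsilon)}{4\zeta\log H}.\tag{12}$$

*Linear lower bound.* Since $\Omega$ is connected and is not a star, it has disjoint edges $(i,j)$ and $(i',j')$. Let $J$ consist of $j$ and all columns whose only neighbor is $i$. Then $j'\notin J$. Set $S=0$ on the edges from $i$ to $J$ and on the edges from the other rows to $J^c$. Set $S=-L/2$ on the remaining edges.

For $0\le\theta\le L/2$, put $v^\theta=\theta\mathbf 1_J$. Starting from $v^\theta$ with score $S$ gives the same kernels as starting from zero with score $S_{kl}+v^\theta_l$. This shifted score has range at most $L$. Each of its columns contains an entry that is maximal in its row. The first row-normalized plan therefore has column sums in $[\mu/n,1]\subseteq[H^{-1},1]$. Consequently $\operatorname{osc}(\mathcal Tv^\theta-v^\theta)\le2\log H$.

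The map $\mathcal T$ is nonexpansive in $\operatorname{osc}$ because its Jacobian is stochastic. Hence $\operatorname{osc}(\mathcal T^Kv^\theta-v^\theta)\le2K\log H$. Integrating the Jacobian over $\theta$ gives

$$\frac L2-4K\log H\le\operatorname{osc}(\mathcal T^Kv^{L/2}-\mathcal T^Kv^0)\le\frac L2\max_\theta\tau(M_K\cdots M_1).$$

So for every $K$ and $L>0$, some score of range at most $L$ has

$$\tau(M_K\cdots M_1)\ge1-\frac{8K\log H}{L}.\tag{13}$$

Thus $N\ge L/(16\log H)$. Average this bound with (12) and use $8\log H\le H^2$. □

**Corollary 1** (Face criterion for finite cycles)**.** *Under the hypotheses of Theorem 2, suppose that every nonempty face has overlapping support. Then*

$$\tau(M_t)\le1-\tfrac12H^{-2}\qquad\text{whenever }\operatorname{osc}S\le L\text{ and }t>H^2L+H^5.$$

*No burn-in of length $o(L)$ gives a coefficient uniformly below one. If some face support is not overlapping, no burn-in does.*

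*Proof.* Overlapping face supports are connected, so every vertex puts mass at least $\mu$ on every cut. Hence $\bar h=\mu\ge1/H$. Apply Lemma 4 with $\eta=H^{-3}/4$ and Theorem 1 with $\kappa=0$. The second claim follows from (13), since $\tau(M_K)\ge\tau(M_K\cdots M_1)$. For the third, $M_t\to M(P_S)$, and the balanced coefficient has supremum one. □

## 5 Flags for Windowed Schedules

Consider $K$ strictly feasible layers on a common column set, each with its own support, marginals, and scores. Let $H$ be the largest of their parameters. For $\mathbf r=(r^1,\dots,r^K)$, with $r^t$ in the fan of layer $t$, put

$$d_{\mathbf r}(\alpha,\gamma)=\min_{\alpha=\alpha_K,\dots,\alpha_0=\gamma}\ \sum_{t=1}^K d_{r^t}(\alpha_t,\alpha_{t-1}).$$

Define $\phi(\mathbf r)$ from $d_{\mathbf r}$ as in (5), and let $\kappa_K$ be its maximum subject to $\|r^t\|\le1$ for all $t$. Call a tuple of edge sets *overlapping* if any two columns reach a common column by successive two-hop moves in layers $K,\dots,1$. If the tuple of full supports is not overlapping, the window coefficient is always one.

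**Theorem 4** (Windowed flag characterization)**.** *Suppose that the tuple of full supports is overlapping. For every $L\ge0$,*

$$H^{-2K-\kappa_K}e^{-\kappa_KL}\le\min_{\operatorname{osc}S_t\le L\ \forall t}\Big(1-\tau\big(M(P_{S_K})\cdots M(P_{S_1})\big)\Big)\le H^{3K+\kappa_K}e^{-\kappa_KL}.$$

*The exponent is zero if every tuple of face supports is overlapping, and is at least one otherwise.*

*Proof.* Match a plan with a fan vector in each layer, and multiply the bounds (7) along paths. Each product entry is a sum over $n^{K-1}$ paths, and the overlap sum contributes one more factor $n$. The margin therefore lies between $H^{-2K}e^{-\phi(\mathbf r)}$ and $H^{3K}e^{-\phi(\mathbf r)}$.

Admissible plans are matched with vectors of seminorm at most $L+\log H$, which gives the lower bound. For $L\ge\log H$, multiply a maximizing tuple by $L-\log H$. Its matched plans are admissible and give the upper bound, which is trivial for smaller $L$.

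Finally, $\phi(\mathbf r)=0$ exactly when the zero sets form an overlapping tuple. For a non-overlapping tuple of face supports, the indicators of their complements give $\phi\ge1$. □

Letting $L\to\infty$ recovers Theorem 3 of Anonymous (2026).

## 6 Design Consequences for Doubly Stochastic Layers

Now let $m=n$ with uniform marginals and connected support. Then $H=nE$ and $\kappa_*\ge1$. For a permutation $\pi$ contained in $\Omega$, let $G_\pi$ be the digraph on rows with an arc $i\to k$ when $(i,\pi(k))\in\Omega$.

**Lemma 5** (Short-cycle certificate)**.** *Suppose that, for every such $\pi$ and every nonconstant two-coloring of the rows, $G_\pi$ has a directed cycle with at most $q$ arcs that meets both colors. Then $\kappa_*\le q/2$.*

*Proof.* Let $r\in\mathcal B_1$ with $\psi(r)>0$. By the Birkhoff–von Neumann theorem, $\{r=0\}$ contains a permutation $\pi$. No edge of $\pi$ crosses a cut attaining $\psi(r)$, so that cut induces a nonconstant coloring of the rows. The directed cycle lifts to an $r$-alternating cycle of length at most $2q$ that crosses the cut at least twice. Apply (2). □

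**Sliding windows have a bounded exponent.**

**Proposition 2.** *For $\Omega=\{(i,j)\in[n]^2:|i-j|\le w\}$, with $w\ge1$ and uniform marginals, $1\le\kappa_*\le2$.*

*Proof.* Fix $\pi$ and a coloring. Suppose that $i<k$ form an inversion, so $\pi(i)>\pi(k)$. Both $\pi(k)-i$ and $\pi(i)-k$ lie between $\pi(k)-k$ and $\pi(i)-i$, and hence in $[-w,w]$. Thus each inversion is a two-cycle of $G_\pi$. We may therefore assume that all inversions are monochromatic.

Choose rows $p,p+1$ of different colors. If $\pi$ does not preserve $[p]$, there is an inversion $i\le p<k$. Each row strictly between $i$ and $k$ forms an inversion with one of them. Then $p$ and $p+1$ have the same color, a contradiction.

So $\pi$ preserves $[p]$. Consider the walk

$$p\to\pi^{-1}(p+1)\to p+1\to\pi^{-1}(p)\to p.$$

Its first and third arcs exist because $w\ge1$. Its second and fourth are loops or inversions. Delete the loops and apply Lemma 5 with $q=4$. □

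**Single faces do not suffice.** Take $n=4$ and $w=1$. Let $r$ be $1/2$ on the diagonal, $3/2$ at $(2,3)$ and $(3,2)$, and zero elsewhere. Its sublevel sets are a permutation, two full $2\times2$ blocks, and $\Omega$, so $r\in\mathcal B$. With $u=(-1,1,1,-1)/4$, every $r_{ij}-u_i-u_j$ lies in $\{0,1\}$. Hence $\kappa_*\ge\psi(r)=3/2$.

In contrast, every plan on this support is symmetric, and a disconnected one has some $P_{k,k+1}=0$. Then either the block on $\{k,k+1\}$ has support exactly its diagonal, or a neighboring block has support exactly its antidiagonal. By Lemma 1, $\|\mathbf 1_{\Omega\setminus\Omega_F}\|=1$ for every disconnected face. Multiples of these single-face vectors yield only the exponent $1$.

**Expansion can be lost at bounded scores.** Let $\ell_0$ be the maximum, over edges, of the length of the shortest cycle through that edge. It is at least the girth.

**Proposition 3.** *Let $\Omega$ be $d$-regular with uniform marginals, and suppose that its equal-score kernel has second eigenvalue $\lambda_0<1/4$. Then*

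$$\frac{\ell_0}4\le\kappa_*\le1+\frac{\log n}{\log(1/\lambda_0)},$$

*where the last fraction is zero if $\lambda_0=0$. For $L\ge\log(2d)$,*

$$\delta_*(L)\le4\exp\Big(-\frac{\ell_0}4\big(L-\log(2d)\big)\Big).\tag{14}$$

*Proof.* The support is connected, so $d\ge2$. It is a disjoint union of $d$ perfect matchings, so every edge lies on a cycle. For a nonempty row set $U$ with neighborhood $\Gamma(U)$, the bound of Tanner (1984) reads

$$\frac{n-|\Gamma(U)|}{|\Gamma(U)|}\le\lambda_0\,\frac{n-|U|}{|U|}.\tag{15}$$

The out-neighborhood of $U$ in $G_\pi$ has size $|\Gamma(U)|$. Iterating (15), each row reaches all rows within $\lfloor2\log n/\log(1/\lambda_0)\rfloor+1$ arcs. Some arc joins the two colors, and a shortest return path closes it into a cycle. Lemma 5 gives the upper bound on $\kappa_*$.

For (14), fix an edge $(i,j)$ attaining $\ell_0$. We construct a doubly stochastic $Q$ on $\Omega$ with $Q_{ij}=1$ and $Q_f\ge1/(2d)$ on all edges disjoint from $(i,j)$. First, (15) implies

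$$|\Gamma(U)|\ge|U|+2\qquad\text{for }1\le|U|\le n-2.$$

Otherwise, with $s=|U|$, we would have $\lambda_0\ge\frac s{s+1}\cdot\frac{n-s-1}{n-s}\ge\frac14$.

Delete row $i$ and column $j$, and place $1/(2d)$ on each remaining edge. The residual supplies and demands equal $1/2$, plus $1/(2d)$ at exactly $d-1$ nodes on each side. A row set with $1\le|U|\le n-2$ has supply less than $(|U|+1)/2$, while its remaining neighbors have demand at least $(|U|+1)/2$. The set of all remaining rows is adjacent to every remaining column. The weighted Hall theorem therefore completes $Q$.

Let $A$ be the adjacency matrix of $\Omega$. For $0<z\le1$, put $P=((1-z)Q+zA/d)/n$. Let $Y$ be the edges sharing exactly one end with $(i,j)$. Then $nP=z/d$ on $Y$, and $nP\in[1/(2d),1]$ on the other edges.

A cycle avoiding $(i,j)$ meets $Y$ in consecutive pairs, which cancel in the alternating sum. A cycle through $(i,j)$ meets $Y$ in two edges of the same sign. Thus $\|\mathbf 1_Y\|=4/\ell_0$ and

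$$\|\log P\|\le\frac4{\ell_0}\log\frac1z+\log(2d).$$

Choose $z$ so that the right side equals $L$. The indicator of the two nodes $i,j$ has energy at most $2z/n$ and variance at least $1/(2n)$. Hence $1-\lambda(P)\le4z$, which is (14). Comparison with Theorem 2 as $L\to\infty$ gives $\kappa_*\ge\ell_0/4$. □

For the complete support, $\lambda_0=0$ and $\ell_0=4$, so $\kappa_*=1$. Lubotzky et al. (1988) construct an infinite family of $18$-regular bipartite graphs with $\lambda_0\le68/324<1/4$ and girth at least $\log_{17}n$. On that family,

$$\kappa_*=\Theta(\log n),\qquad \delta_*(L)\le4\,n^{-(L-\log36)/(4\log17)}.$$

The equal-score gap exceeds $3/4$, yet the worst gap tends to zero with $n$ for every fixed $L>\log36$. A sliding window with $w\le8$ has fewer edges and satisfies $\delta_*(L)\ge(17n^2)^{-4}e^{-2L}$. For fixed $L\ge100$ and large $n$, it has the larger worst-case gap. This reverses the equal-score comparison in Anonymous (2026, Section 6).

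## 7 Complexity, Limitations, and Conclusion

**Cost of the exponents.** The formulas for $\kappa$ and $\kappa_*$ can involve exponentially many flags. Degeneracy testing is known to be NP-complete (Chandrasekaran et al., 1982). The following reduction shows that our exponents are hard to compute even when $H$ is polynomially bounded.

**Proposition 4.** *Deciding whether $\kappa=0$, and deciding whether $\kappa_*=0$, are coNP-complete, even for marginals proportional to integers written in unary.*

*Proof.* A vertex with non-overlapping, respectively disconnected, support certifies a negative answer.

For hardness, take a Vertex Cover instance with $n$ nodes, $q$ edges, and target size $1\le k<n$. Give each node a column of mass $W=q+1$. Give each edge a row of mass one, adjacent to its two endpoints. Add two bus rows adjacent to all columns, with masses $kW-q$ and $(n-k)W$. Splitting each edge row evenly and filling the columns proportionally from the buses gives a positive plan.

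Since $W>q$, every column receives bus mass in every plan. If some column receives mass from both buses, it shares a row with every column. The plan's support is then overlapping and connected.

Otherwise, let $J$ be the columns served by the second bus. They receive mass $|J|W-(n-k)W$ from edge rows. This multiple of $W$ lies in $[0,q]$, so it is zero. Hence $J^c$ is a vertex cover of size $k$.

Conversely, given such a cover, send all edge rows and the first bus into it, and send the second bus into its complement. This plan has a disconnected, non-overlapping support. Thus each exponent vanishes exactly when there is no cover of size $k$. □

**Limitations.** The exponents are exact, but the powers of $H$ are not optimized. The parameter $H$ is large when some vertex has a very small positive entry. All worst cases are over adversarial scores, and trained scores may behave better. Theorem 3 concerns one layer started at zero, while Theorem 4 concerns balanced kernels. Bounds on a full network gradient also need control of the source terms and the surrounding maps.

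**Conclusion.** Faces decide whether scores can drive the mixing margin to zero, and flags of faces determine the exponential rate at which they do so. The same flags give the order of the tail length for the unrolled iteration. They also distinguish doubly stochastic supports that the face criterion treats alike.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. All proofs appear in the text or in Appendices A and B, apart from classical results and those cited where they are used.

## A Approach to the Balanced Kernel

The proof uses the entropy descent of Altschuler et al. (2017) and Dvurechensky et al. (2018), with the symmetrized entropy bound also used by Wang (2026a). We control the potentials by the minimum cut of the limiting plan. Using its smallest entry would not give the exponent $\kappa_*$.

*Proof of Lemma 4.* The $\ell_1$ size of a normalization step equals the marginal error it corrects. Therefore

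$$g_{t+1}\le\|P_{t+1}^r-P_t^c\|_1=\|P_t^c\mathbf 1-a\|_1\le\|P_t^c-P_t^r\|_1=g_t,$$

where $\|\cdot\|_1$ is entrywise on plans.

*A cut identity.* Fix $t$ and write $Q=P_t^r$, $\hat b=Q^\top\mathbf 1$, and $g=g_t$. There is a function $z$ on the nodes with $Q_{ij}=P_{ij}e^{z_j-z_i}$. Take two consecutive distinct values of $z$, at distance $\Delta$. Let $X$ be the nodes at or above the larger value.

Let $A$ be the $P$-mass of the crossing edges whose column is in $X$, and let $B$ be that of the crossing edges whose row is in $X$. On the first kind $Q/P\ge e^\Delta$, and on the second $Q/P\le e^{-\Delta}$. Subtracting the row sums of $Q-P$ over $X$ from its column sums over $X$ gives

$$\frac g2\ge\sum_{j\in X}(\hat b_j-b_j)=\sum_{f\in\partial X}|Q_f-P_f|\ge A(e^\Delta-1)+B(1-e^{-\Delta}).\tag{A.1}$$

Every edge with $Q_f\ne P_f$ crosses such a cut, so $|Q_f-P_f|\le g/2$. It follows that

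$$\|M_t-M(P)\|_\infty\le\frac{\|P_t^r-P\|_1+\|P_t^c-P\|_1}{\mu}\le\frac{(E+1)g}\mu\le2Hg.$$

*Oscillation of the potentials.* Suppose that $g\le\mu$. If $A=B$, both are at least $\bar h/2$, and (A.1) gives

$$g\ge2\bar h\sinh\Delta\ge\bar h\Delta^2.$$

If $A\ne B$, note that $A-B$ is determined by the marginals. Every vertex of $\mathcal P$ then has positive mass on $\partial X$, and so $A+B\ge\mu$. Now (A.1) gives $1-e^{-\Delta}\le g/(2\mu)\le1/2$. Hence $\Delta\le g/\mu\le\sqrt{g/\bar h}$.

There are fewer than $m+n\le H$ gaps, so $\operatorname{osc}z\le H\sqrt{g/\bar h}$. Put $D_t=\mathrm{KL}(P\,\|\,P_t^r)$. Whenever $g_t\le\mu$,

$$D_t\le\sum_f(Q_f-P_f)\log\frac{Q_f}{P_f}=\sum_j(\hat b_j-b_j)z_j\le\frac H2\,g_t^{3/2}\,\bar h^{-1/2}.\tag{A.2}$$

*Counting cycles.* Direct substitution and Pinsker's inequality give

$$D_t-D_{t+1}=\mathrm{KL}(b\,\|\,\hat b)+\mathrm{KL}(a\,\|\,P_t^c\mathbf 1)\ge g_t^2/2.\tag{A.3}$$

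Every active entry of $P_1^r$ is at least $\mu e^{-L}/n$, so $D_1\le L+\log H$. By (A.3), the number of cycles with $g_t>\mu$ is at most $2\mu^{-2}(L+\log H)\le H^2(L+\log H)$.

For $w\le\mu$, consider the cycles with $w/2<g_t\le w$. Apply (A.2) at the first of them and (A.3) at each of them. Their number is at most $4H(w\bar h)^{-1/2}$. Summing over $w=2^{-k}\mu>\eta$, $k\ge0$, gives at most

$$\frac{4H}{1-2^{-1/2}}\,(\eta\bar h)^{-1/2}\le14H(\eta\bar h)^{-1/2}$$

further cycles. □

## B Extremal Supports

**The value $\kappa=1$.** Take the complete square support with uniform marginals. A permutation vertex is not overlapping, so $\kappa\ge1$. Birkhoff's bound $\delta(L)\ge e^{-L}$ and (6) give $\kappa\le1$.

**The value $\kappa=\ell$.** Fix $p\ge2$. Begin with a path that starts at a row $i$ and visits columns $c_1,\dots,c_p$, with a new row between consecutive columns. Join $c_p$ to two new columns $\alpha$ and $\gamma$, each through its own new row. Join $\gamma$ to a new column $\beta$ through one more row. Take the marginals of any positive plan on this tree.

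Form $\Omega$ by also joining $i$ to $c_2,\dots,c_p,\alpha,\gamma$. Every column shares a row with $\gamma$, so $\Omega$ is overlapping. Small perturbations along fundamental cycles show that every edge set between the tree and $\Omega$ is the support of a plan. Hence $\mathcal B$ contains the vector $r$ that vanishes on the tree and has

$$r_{ic_k}=k\quad(2\le k\le p),\qquad r_{i\alpha}=r_{i\gamma}=p+1.$$

Every cycle consists of two edges at $i$ and a tree path. Assign depth $k$ to $c_k$ and depth $p+1$ to $\alpha,\gamma$. The cycle using neighbors of $i$ at depths $k<k'$ has half-length $k'-k+1$. Its alternating sum has absolute value $k'$ if $k=1$, and $k'-k$ otherwise. The cycle using $\alpha$ and $\gamma$ has length $6$ and alternating sum zero. Thus $\ell=2p+2$ and $\|r\|=1$.

The only columns sharing a row with $\beta$ are $\beta$ and $\gamma$. Of these, $\alpha$ shares a row only with $\gamma$, and that row is $i$. Hence $\phi(r)\ge r_{i\alpha}+r_{i\gamma}=\ell$.

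**The value $\kappa_*=\ell/4$.** Let $\Omega$ be a cycle of even length $\ell\ge4$. Let $Y$ consist of two edges from the same alternating class. Deleting $Y$ leaves two paths, each with at least one edge. Take the marginals of a positive plan on these paths. A small perturbation around the cycle gives a plan positive on $\Omega$. Therefore $\mathbf 1_Y\in\mathcal B$, with $\psi(\mathbf 1_Y)=1$ and $\|\mathbf 1_Y\|=4/\ell$. This gives $\kappa_*\ge\ell/4$, matching the upper bound in Theorem 2.
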